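\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\free}{free}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Seat Threshold for Metric Distortion and Condorcet Winning Sets\\ under Anonymous Strategyproof Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Pet26} used undominated committees to show that five seats suffice for a bi-criteria metric distortion below $3$. We ask how many seats are needed when voters may misreport in order to get a closer committee member. We consider deterministic, anonymous rules that elect exactly $k$ out of $m$ candidates, with at least $(k+1)^{k+4}\binom{m}{k}$ voters. We prove that if such a rule is strategyproof, then over all profiles it elects at most $2k$ different candidates. For $k<m/2$ its distortion is therefore infinite, and it is not $\alpha$-undominated for any $\alpha<1$. This threshold is exact: with $\lceil m/2\rceil$ seats, a simple rule of this kind returns a $\frac12$-undominated committee, which has distortion at most $3$. In contrast, a randomized strategyproof rule gets below $3$ with $\mathcal{O}(\log m)$ seats.
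\end{abstract}

\section{Introduction}
This note determines how large a committee must be before a deterministic, anonymous, strategyproof rule can give any guarantee on metric distortion or undomination in large elections.

In metric distortion, a voting rule sees only the rankings induced by an unknown metric, and it tries to keep the total distance from the voters to the winner small. With a single winner, deterministic rules lose a factor of at least $3$ \citep{ABE+18}. In the bi-criteria version of \citet{BCC26}, the rule elects $k$ candidates and each voter pays the distance to the nearest one, while the benchmark remains the best single candidate. \citet{Pet26} related this problem to $\alpha$-undominated committees, which are those that no outsider beats for more than an $\alpha$ fraction of the voters. He showed that such committees have distortion at most $\frac{1+\alpha}{1-\alpha}$, and that some degree of undomination is also necessary to get below $3$. Together with the existence results of \citet{CLR+25} and \citet{SNL26}, this gives distortion $2.7384$ with five seats and $1+\mathcal{O}(1/k)$ with $k$ seats. It follows from later work of \citet{SS26} that even two seats suffice to get below $3$. None of these bounds depends on the number of candidates $m$.

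These results take the ballots to be sincere. However, the bi-criteria model also says what a voter wants from a committee, namely a good best member, and so it comes with a notion of strategyproofness. This notion is weak, since a voter whose favorite is elected does not care about the other $k-1$ seats. One could thus hope that a few extra seats circumvent the theorem of \citet{Gib73} and \citet{Sat75}, just as they circumvent the Condorcet paradox and the lower bound of $3$. Indeed, strategyproof rules with a guarantee do exist: split the candidates into fixed pairs and elect the majority winner of each pair. The result is $\frac12$-undominated, but it contains half of all candidates.

\subsection{Our Contribution}
We show that this pairing rule uses the fewest seats possible. Our lower bounds apply to deterministic anonymous rules with exactly $k$ seats and at least
\[
n_0 \coloneqq (k+1)^{k+4}\binom{m}{k}
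\]
voters. For constant $k$, this number is polynomial in $m$. Some assumption of this kind is needed, since with at most $k$ voters one can elect everybody's favorite.

Our main result (Theorem~\ref{thm:range}) is that if such a rule is strategyproof, then at most $2k$ candidates can ever be elected. We assume neither neutrality nor any form of efficiency. For $k=1$ this is the Gibbard--Satterthwaite theorem for anonymous rules and large electorates. Consequently, within this class, finite distortion is achievable if and only if $k\ge m/2$, and the same holds for $\alpha$-undomination with some $\alpha<1$.

Secondly, for $m/2\le k<m$ we show that, as the number of voters grows, the best distortion in this class lies between
\[
1+\frac{2}{2k-m+1}-o(1) \qquad\text{and}\qquad 1+\frac{2}{\lfloor m/(m-k)\rfloor-1}.
\]
The two bounds meet for $k=m/2$ and for $k=m-1$. In particular, a distortion of $3-\Omega(1)$ requires more than $m/2$ seats, and $\lceil 2m/3\rceil$ seats suffice.

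Finally, a randomized rule that is strategyproof for every outcome of its coins achieves distortion $1+\varepsilon$ with $\mathcal{O}(\log m)$ seats, for every fixed $\varepsilon>0$.

\section{Model and Notation}
There is a set $N$ of $n$ voters, a set $C$ of $m$ candidates, and a number of seats $k$ with $1\le k<m$. A \emph{ballot} is a strict ranking of $C$, and a \emph{profile} consists of one ballot $\succ_i$ for each voter $i$. A \emph{rule} $f$ maps each profile to a set of exactly $k$ candidates. Rules are deterministic unless stated otherwise.

\paragraph{Distortion and Undomination.}
A pseudo-metric $d$ on $N\cup C$ is \emph{compatible} with a profile if $a\succ_i b$ implies $d(i,a)\le d(i,b)$. For $W\subseteq C$ let $d(i,W)=\min_{w\in W}d(i,w)$. The distortion $\dist(W)$ is the least $\lambda$ such that $\sum_{i} d(i,W)\le\lambda\sum_{i} d(i,c)$ for all compatible $d$ and all $c\in C$, and it is infinite if there is no such $\lambda$. The set $W$ is \emph{$\alpha$-undominated} if each $c\notin W$ is ranked above all of $W$ by at most $\alpha n$ voters. A rule has one of these guarantees if its outcome has it in every profile.

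\paragraph{Strategyproofness.}
A rule is \emph{anonymous} if its outcome depends only on the multiset of ballots. It is \emph{strategyproof} if no voter can, by changing her ballot, cause the election of a candidate whom she ranks above every member of the original outcome. Equivalently, no voter $i$ can lower $d(i,W)$ in any metric compatible with the true rankings. (Every profile has a compatible metric in which no voter is equally far from two candidates, for instance with all nonzero distances in $[1,2]$.)

\paragraph{Partial Profiles.}
Fix an anonymous rule $f$. We view profiles as multisets and write $+$ for their sum. A \emph{partial profile} is a multiset $X$ of at most $n$ ballots, and $\free(X)\coloneqq n-|X|$. A \emph{completion} of $X$ is a profile containing $X$. We write $\Pos(X)$ for the set of candidates elected in at least one completion of $X$. Adding ballots to $X$ can only shrink this set. We say that $X$ \emph{fixes} $W$ if every completion of $X$ has outcome $W$.

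For $U\subseteq C$, a \emph{$U$-ballot} is a ballot that ranks all of $U$ above all of $C\setminus U$. An \emph{$a$-ballot} is a ballot that ranks the candidate $a$ first.

\section{Main Results}
We start with the rule that our lower bound will match. To bound its distortion, we use the following result.

\begin{theorem}[{\citealp[Corollary~3]{Pet26}}]\label{thm:peters}
If $W$ is $\alpha$-undominated for some $\alpha<1$, then $\dist(W)\le\frac{1+\alpha}{1-\alpha}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $m/2\le k<m$ and $g=\lfloor m/(m-k)\rfloor$. For every $n$ there is an anonymous strategyproof rule that is $\frac1g$-undominated and has distortion at most $1+\frac{2}{g-1}$.
\end{theorem}
\begin{proof}
Partition $C$ in advance into $m-k$ groups, each of size at least $g\ge2$. Every voter gives one point to her favorite in each group. From each group we drop a candidate with the fewest points, breaking ties by a fixed order, and we elect the remaining $k$ candidates.

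Suppose that a voter ranks a dropped candidate $c$ above the whole committee. All other members of the group of $c$ are elected, so she gave her point to $c$. By changing her ballot she can only move this point to a competitor, in which case $c$ is still dropped. Hence, the rule is strategyproof. Moreover, $c$ has at most $n/g$ points, so there are at most $n/g$ such voters. The distortion bound follows from Theorem~\ref{thm:peters}.
\end{proof}

Our main theorem says that one seat can never serve more than two candidates.

\begin{theorem}\label{thm:range}
Let $f$ be an anonymous strategyproof rule with exactly $k$ seats and $n\ge n_0$ voters. Let $R$ be the set of candidates that $f$ elects in some profile, and let $S$ be the set of candidates that $f$ elects in every profile. Then
\[
|R|+|S|\le 2k .
\]
\end{theorem}

Equality holds for the rule that elects some fixed candidates and fills each remaining seat by a majority vote on its own pair of candidates.

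The difficulty for $k\ge2$ is that a voter who keeps her best committee member may still change all the others. Thus, we do not have the monotonicity on which the usual proofs for $k=1$ rely. Instead, we show that candidates who can be jointly excluded by a few ballots can also be elected together. We then construct a partial profile in which all of $R$ is still possible, but a few further ballots exclude many candidates at once.

We need three lemmas, in all of which $f$ is anonymous and strategyproof. The first one is the standard option-set argument \citep{BP90}, applied to a coalition as in \citet{LSWZ10}.

\begin{lemma}\label{lem:basic}
Let $U\subseteq C$, and let $P$ be a completion of $X$ obtained by adding only $U$-ballots. Then $f(P)$ intersects $U$ if and only if $\Pos(X)$ intersects $U$.
\end{lemma}
\begin{proof}
One direction follows from $f(P)\subseteq\Pos(X)$. For the other, take a completion of $X$ whose outcome intersects $U$, and turn it into $P$ by replacing the added ballots one at a time. If the outcome stopped intersecting $U$ in some step, then the voter holding the new $U$-ballot would gain by reporting the old ballot.
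\end{proof}

We will use two special cases repeatedly.
\begin{itemize}
\item[(a)] If $a\in\Pos(X)$, then completing $X$ with any $a$-ballots elects $a$.
\item[(b)] If $f(X+Z)=W$ and all ballots in $Z$ have $W$ in their last $k$ positions, then $X$ fixes $W$.
\end{itemize}
These are the cases $U=\{a\}$ and $U=C\setminus W$. Next, we show that the supporters of a hopeless candidate can imitate any other voter, at a price of $k$ ballots for one.

\begin{lemma}\label{lem:imitate}
Suppose that $X+Y$ fixes $W$, that $\free(X)\ge k|Y|$, and that $a\notin\Pos(X)$. Then $X$ can be completed with $a$-ballots so that the outcome is $W$.
\end{lemma}
\begin{proof}
For each $w\in W$, choose a ballot $\tau_w$ with $a$ first and $w$ second, and let $T$ consist of these $k$ ballots. Write $Y=\sigma_1+\dots+\sigma_s$, and for $0\le j\le s$ let
\[
X_j\coloneqq X+j\cdot T+\sigma_{j+1}+\dots+\sigma_s .
\]
These are partial profiles, as $\free(X)\ge ks$. We show by induction that each $X_j$ fixes $W$. This holds for $j=0$ by assumption.

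Let $j\ge1$, let $P$ be a completion of $X_j$, and let $w\in W$. If the voter holding $\tau_w$ in the last copy of $T$ reports $\sigma_j$ instead, we obtain a completion of $X_{j-1}$, so $w$ is elected. By strategyproofness, $f(P)$ contains $a$ or $w$. Since $a\notin\Pos(X)$, it contains $w$. Thus $W\subseteq f(P)$, and equality follows because both sets have size $k$.

It remains to complete $X_s$ with arbitrary $a$-ballots.
\end{proof}

The third lemma is the key step. It states that if a few ballots can exclude all of $U$, then a voter who ranks $U$ at the top cannot exclude any member of $U$, however she orders them. Let
\[
q\coloneqq(k+1)^2\binom mk, \qquad\text{so that}\qquad n_0=(k+1)^{k+2}q .
\]

\begin{lemma}\label{lem:key}
Suppose that $\Pos(X+Y)\cap U=\emptyset$ for some $Y$ with $|Y|\le k+1$. If $Z$ consists of $U$-ballots and $\free(X+Z)\ge q$, then
\[
\Pos(X+Z)\cap U=\Pos(X)\cap U .
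\]
\end{lemma}
\begin{proof}
The hypothesis on $Y$ remains true when ballots of $Z$ are added to $X$. We may therefore assume that $Z$ is a single $U$-ballot $\tau$. Suppose for a contradiction that some $a\in U$ belongs to $\Pos(X)$ but not to $\Pos(X+\tau)$.

Complete $X+Y$ with $a$-ballots in such a way that every $k$-subset of $C\setminus\{a\}$ occupies the last $k$ positions of at least $k^2$ of the added ballots. This is possible because $\free(X+Y)\ge q-(k+1)\ge k^2\binom mk$. Let $W$ be the outcome. Then $W\cap U=\emptyset$, and in particular $a\notin W$. Remove $k^2$ of the added ballots that have $W$ last, and let $Q$ consist of the added ballots that remain. By (b), $X+Y+Q$ fixes $W$.

Now let $X'\coloneqq X+\tau+Q$. Then $X'+Y$ fixes $W$, we have $a\notin\Pos(X')$, and
\[
\free(X')=|Y|+k^2-1\ge|Y|+(k-1)|Y|=k|Y| .
\]
By Lemma~\ref{lem:imitate}, there is a profile with outcome $W$ that consists of $X$, the ballot $\tau$, and otherwise only $a$-ballots. The voter holding $\tau$ ranks $a$ above all of $W$, since $a\in U$ and $W\cap U=\emptyset$. If she reports an $a$-ballot instead, then $a$ is elected by (a). This contradicts strategyproofness.
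\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Suppose that $|R|+|S|\ge2k+1$. We build multisets $X$ and $Y$ in rounds, such that $X+Y$ is a partial profile, and we write $A\coloneqq R\setminus\Pos(X+Y)$. After $j$ rounds we maintain
\begin{equation}\label{eq:inv}
\Pos(X)=R,\qquad |Y|=j\le|A|,\qquad \free(X)\ge\frac{n}{(k+1)^j}.
\end{equation}
Initially, $X$ and $Y$ are empty. We perform another round as long as $|A|+|S|\le k$. Hence, there are at most $k+1$ rounds, and the last bound in \eqref{eq:inv} is always at least $(k+1)q$.

\emph{One round.} Since $|A|+|S|\le k$, the set $\Pos(X+Y)=R\setminus A$ has at least $k+1$ members. Let $Z$ be a multiset of $A$-ballots of minimum size such that
\[
\Pos(X+Y+Z)\ne R\setminus A .
\]
It exists because a complete profile leaves only $k$ possible candidates, and it is nonempty. Let $t\coloneqq\free(X+Y+Z)$. We claim that
\begin{equation}\label{eq:large}
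(k+1)(t+1)>\free(X+Y).
\end{equation}
Otherwise, pick distinct $w_1,\dots,w_{k+1}\in R\setminus A$. Complete $X+Y$ with $A$-ballots so that, for each $i$, a block of $t+1$ of them ranks $w_i$ directly after $A$. Without the $i$-th block, only $|Z|-1$ ballots have been added, so the set of possible candidates is still $R\setminus A$. By Lemma~\ref{lem:basic}, the outcome intersects $A\cup\{w_i\}$. As it avoids $A$, it contains $w_i$. Thus $k+1$ candidates are elected, which is impossible. This proves \eqref{eq:large}.

Write $Z=Z'+\sigma$ for a single ballot $\sigma$, and set $X'\coloneqq X+Z'$ and $Y'\coloneqq Y+\sigma$. By \eqref{eq:large},
\[
\free(X')=t+1+j>\frac{\free(X)-j}{k+1}+j\ge\frac{\free(X)}{k+1}.
\]
The minimality of $Z$ gives $\Pos(X')\supseteq\Pos(X+Y+Z')=R\setminus A$, and Lemma~\ref{lem:key} with $U=A$ gives $\Pos(X')\supseteq A$. Thus $\Pos(X')=R$. Finally, $X'+Y'=X+Y+Z$, so $R\setminus\Pos(X'+Y')$ strictly contains $A$. Hence, $X'$ and $Y'$ satisfy \eqref{eq:inv} for $j+1$.

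\emph{After the last round.} We now have $|A|+|S|\ge k+1$, and $A$ is disjoint from $S$ because $S\subseteq\Pos(X+Y)$. Choose $B\subseteq A$ with $|B|=k+1-|S|$. Since $\free(X)\ge(k+1)q$, we can complete $X$ with $A$-ballots so that, for each $a\in B$, a block of $q$ of them ranks $a$ first. If the block of $a$ is removed, then $a$ is still possible by Lemma~\ref{lem:key} with $U=A$. By (a), the completed profile therefore elects $a$. Its outcome thus contains $B\cup S$, which has $k+1$ members, a contradiction.
\end{proof}

Together with Theorem~\ref{thm:upper}, this determines exactly how many seats are needed for any guarantee.

\begin{corollary}\label{cor:threshold}
Let $n\ge n_0$. If $k<m/2$, then every anonymous strategyproof rule has infinite distortion and is not $\alpha$-undominated for any $\alpha<1$. If $k\ge m/2$, then some anonymous strategyproof rule is $\frac12$-undominated and has distortion at most $3$.
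\end{corollary}
\begin{proof}
If $k<m/2$, then by Theorem~\ref{thm:range} some candidate $c$ is never elected. Let all voters rank $c$ first, so that they all prefer $c$ to the committee. Place the voters and $c$ at one point and all other candidates at another. Then $c$ has cost $0$, while the committee has positive cost. The second statement follows from Theorem~\ref{thm:upper}.
\end{proof}

The term $|S|$ in Theorem~\ref{thm:range} also gives a lower bound above the threshold.

\begin{corollary}\label{cor:above}
Let $m/2\le k<m$, $n\ge n_0$, and $t=\lfloor (n-n_0)/(2k-m+2)\rfloor$. No anonymous strategyproof rule is $\alpha$-undominated for any $\alpha<t/n$, and every such rule has distortion at least
\[
\frac{n+t}{n-t}=1+\frac{2}{2k-m+1}-o(1),
\]
where $o(1)$ refers to $n\to\infty$ with $m$ and $k$ fixed.
\end{corollary}
\begin{proof}
Let $f$ be such a rule, and suppose that it elects every candidate who is ranked first by at least $t$ voters. Choose $2k-m+1$ candidates, and let $X$ contain, for each of them, $t$ ballots ranking that candidate first. Then $P\mapsto f(X+P)$ is an anonymous strategyproof rule for $\free(X)\ge n_0+t$ voters. It can elect each of the $m$ candidates, and it always elects the $2k-m+1$ chosen ones. This contradicts Theorem~\ref{thm:range}.

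Hence, in some profile, $t$ voters rank first a candidate $c$ outside of the committee $W$. This proves the first claim. For the second, we use the standard line metric for such bounds \citep{ABE+18}. Place $c$ and these $t$ voters at $0$, the other voters at $1$, and the other candidates at $2$. This is compatible with the profile, $c$ has cost $n-t$, and $W$ has cost $n+t$.
\end{proof}

For $k=m/2$ and $k=m-1$, the rule of Theorem~\ref{thm:upper} is therefore asymptotically optimal in its class for both objectives. In these two cases, the optimal distortion and the optimal $\alpha$ are related, in the limit, by exactly the formula of Theorem~\ref{thm:peters}.

\paragraph{Comparison with \citet{FT14} and other impossibility results.}
The closest earlier work that we know of is on facility location, where agents also pay the distance to the nearest selected point. \citet{FT14} show that no deterministic anonymous strategyproof mechanism for $k\ge3$ facilities on the line has a bounded approximation ratio. They show the same for two facilities on a star, without assuming anonymity. Their benchmark is the best set of $k$ facilities, which forces the mechanism to serve each of $k$ distant clusters, however small. The single-candidate benchmark imposes no such requirement. We use only that each candidate must be electable, and the answer then depends on the ratio $k/m$. Strategyproofness with a given set of candidates in a metric space was studied by \citet{FFG16} for one winner, and by \citet{ARWZ22} for several winners with ballots that name a single candidate.

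There are also extensions of the Gibbard--Satterthwaite theorem to sets of winners. \citet{DS00} forbid manipulations that improve either the best or the worst member of the set. \citet{OS08} treat committees of a fixed size, with voters who care about more than their best member. Both requirements are stronger than ours, and Theorem~\ref{thm:upper} shows that their dictatorship conclusions do not carry over.

\medskip
We close by showing that randomization avoids the threshold. It does not help to draw one of several anonymous strategyproof rules, since for $k<m/2$ each of them has infinite distortion. We instead draw a sample of voters and remove their reason to lie by electing their favorites. The distortion of a randomized rule is defined through its expected cost, for each fixed compatible metric.

\begin{theorem}\label{thm:random}
Let $0<\varepsilon\le\frac14$, $j=\lceil10/\varepsilon\rceil$, and $s=\big\lceil\frac{(j+1)\ln m+\ln(1/\varepsilon)}{2\varepsilon^2}\big\rceil$. If $s+j+1\le k<m$, then there is a distribution over strategyproof rules that treats all voters symmetrically and has distortion at most $1+10\varepsilon$. Here $s+j+1=\mathcal{O}(\varepsilon^{-3}\log m)$.
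\end{theorem}
\begin{proof}
Draw $s+1$ voters independently and uniformly at random. By \citet[Theorem~2]{CLR+25}, every election with at least $j$ candidates has a $\frac{9.8217}{j}$-undominated set of size $j$. Let $W_0$ be the lexicographically first $\varepsilon$-undominated set of size $j$ in the election formed by the first $s$ draws. Elect $W_0$ and the favorites of all drawn voters, and fill the remaining seats in a fixed order. For each fixed draw this rule is strategyproof, since drawn voters get their favorites and all other ballots are ignored.

There are at most $m^{j+1}$ pairs consisting of a $j$-set and an outside candidate. By Hoeffding's inequality and a union bound, $W_0$ is $2\varepsilon$-undominated in the whole election, except with probability at most $m^{j+1}e^{-2s\varepsilon^2}\le\varepsilon$. If it is, then Theorem~\ref{thm:peters} bounds the distortion by $\frac{1+2\varepsilon}{1-2\varepsilon}\le1+8\varepsilon$.

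Otherwise, we use the analysis of random dictatorship \citep{FFG16}. Let $u$ be the last drawn voter and let $b$ be her favorite. For all $i\in N$ and $c\in C$ we have $d(i,b)\le d(i,c)+2d(u,c)$. Since $u$ is independent of $W_0$, the conditional expected cost is at most $3\sum_i d(i,c)$. As $1+8\varepsilon\le3$, the distortion is at most $(1-\varepsilon)(1+8\varepsilon)+3\varepsilon\le1+10\varepsilon$.
\end{proof}

We do not know where between $m/2$ and $2m/3$ seats a deterministic anonymous strategyproof rule first achieves distortion $3-\Omega(1)$. We also leave open whether $m/2$ seats remain necessary for constant distortion if a deterministic rule need not be anonymous, or if it may leave seats empty.

\end{document}
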